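# SHARP SMOOTHNESS CONDITIONS NECESSARY FOR UNIFORM QUADRATIC CONVERGENCE OF A RESTRICTED INEXACT NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted inexact Newton-type method accepts any solution of the linearized problem whose length is at most $\eta$ times the least possible. Its quadratic convergence is usually derived from Lipschitz continuity of the derivative. We determine how far this hypothesis can be weakened for a metrically regular $C^1$ equation $f(x)=y$ with unknown in a Hilbert space, when convergence is locally uniform in the starting point and in $y$. For a fixed $\eta>1$ it cannot be weakened. For $\eta=1$ it can, but the derivative must be Hölder continuous with exponent $1/3$. We construct a function on the plane for which the method with $\eta=1$ converges globally and quadratically, although the derivative has no better Hölder exponent at any point. Passing from $\eta=1$ to $\eta>1$ can lower the order from $2$ to $4/3$, and no further. If $\eta-1$ is a positive multiple of the $\beta$-th power of the residual, the sharp exponent is $\max\{(2-\beta)/(2+\beta),1/3\}$. The necessary conditions extend to other orders, to uniformly convex spaces with smoothness of power type, and to the equality part of inclusions $y\in f(x)+K$.

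*Mathematics subject classification:* 47H04, 49J53, 65J15, 65K10.

*Key words:* Generalized equation, Restricted inexact Newton-type method, Metric regularity, Order of convergence, Hölder continuity.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $f:X\to Y$ have Fréchet derivative $\mathcal Df$, and let $F:X\rightrightarrows Y$ have closed graph. We consider the generalized equation
$$y\in f(x)+F(x).\tag{1.1}$$
When $f+F$ is only metrically regular, the linearization of (1.1) may have many solutions, and a Newton method must choose among them. Ben-Israel [3] chose the shortest step for equations, and Robinson [21] did so for cone inclusions. Burke and Ferris [5] and Li and Ng [14] allowed steps at most $\eta$ times as long as the shortest. Rashid [20] combined this restriction with the inexact method of Dontchev and Rockafellar [10].

We use residual-based tolerances, as in [20, Section 4.1], and allow $\eta$ to depend on the residual. Fix $\sigma,\beta\ge0$ and a continuous function $\tau:[0,\infty)\to[0,\infty)$. Put $r=r(x,y):=d(y,f(x)+F(x))$ and
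$$\Lambda(x,y):=\big\{s\in X:\ (f(x)+\mathcal Df(x)s+F(x+s)-y)\cap\mathbb B(0,\tau(r))\ne\emptyset\big\}.$$
A step $s\in\Lambda(x,y)$ is *admissible* for $(x,y)$ if
$$\|s\|\le\eta\,d(0,\Lambda(x,y)),\qquad \eta:=1+\sigma r^\beta.\tag{1.2}$$

**Algorithm 1.1.**

Step 1. Choose $x_0\in X$ and set $k:=0$.

Step 2. Stop if $0\in\Lambda(x_k,y)$.

Step 3. Choose an admissible step $s_k$ for $(x_k,y)$.

Step 4. Set $x_{k+1}:=x_k+s_k$, increase $k$ by one and return to Step 2.

The choice $\sigma>0$, $\beta=0$ gives a fixed $\eta>1$, and $\sigma=0$ gives the shortest step. The method is *exact* if $\tau\equiv0$.

The algorithm in [20] permits every $\eta\ge1$. Its quadratic convergence theorem [20, Theorem 3.2] assumes that $\eta>1$ and that $\mathcal Df$ is Lipschitz continuous. Dontchev [9] studied convergence that is uniform in $y$ under a Lipschitz derivative, and Hölder derivatives are treated in [13,18]. It is known that for least-norm steps the proofs need control of $\mathcal Df$ only along those steps [8,19]. These results give sufficient conditions. In the opposite direction, Berger and Hill [4] studied which maps of the line are Newton maps, and Yudin and Gasnikov [22] proved lower bounds on oracle complexity for nonlinear systems. We know of no earlier determination of the smoothness that fast convergence forces on an underdetermined equation.

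We answer this question for metrically regular $C^1$ equations. For Hilbert $X$, $\tau(r)=O(r^2)$ and uniform quadratic convergence (Definition 2.2), the answer is as follows.

| Restriction | Hölder exponent forced on $\mathcal Df$ |
|---|---|
| fixed $\eta>1$ | $1$ |
| $\eta=1+\sigma r^\beta$ with $\sigma>0$, $0<\beta<1$ | $(2-\beta)/(2+\beta)$ |
| $\eta=1$, or $\eta=1+\sigma r^\beta$ with $\beta\ge1$ | $1/3$ |

Every entry is sharp. The first row is elementary, and the main result is the last. A shortest step tests $f$ only in directions orthogonal to the kernel of $\mathcal Df(x)$. Nevertheless, its quadratic convergence forces regularity in all directions, with an exponent independent of the dimension. Theorem 4.1 shows that the exponent $1/3$ can be optimal at every point at once. We also show that the exact shortest-step method for equations in Hilbert space can have uniform order three, and that any higher uniform order forces termination in one step.

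Several ideas come from partial differential equations. We maximize over balls and then compare from two sides, as Caffarelli and Crandall [6] did for the eikonal equation; see also [12] and the comparison with cones in [7]. The exponent $1/3$ is that of Aronsson's infinity harmonic function [2], on which Example 4.1 is modelled. For gradient estimates for the infinity Laplacian, see [1,17,23]. Our hypothesis concerns straight segments of finite length, and we neither use nor improve those estimates. The proof of Theorem 4.1 adds successive oscillations in the manner of Nash [16].

Section 2 contains definitions and two auxiliary lemmas. Section 3 proves the necessary conditions, Section 4 gives the examples, and Section 5 summarizes the results and their limits.

## 2. Notations and Preliminary Results

We write $\mathbb B(x,\rho)$ for the closed ball and $d(x,A)$ for the distance from $x$ to $A$. For a differentiable map $g$, put
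$$E_g(x,s):=g(x+s)-g(x)-\mathcal Dg(x)s,\qquad \Delta_h^2g(z):=g(z+h)+g(z-h)-2g(z).$$
Since affine maps have zero second differences,
$$\Delta_h^2g(x+s)=E_g(x,s+h)+E_g(x,s-h)-2E_g(x,s).\tag{2.1}$$

**Definition 2.1.** *Let $\bar y\in f(\bar x)+F(\bar x)$. The mapping $f+F$ is metrically regular at $(\bar x,\bar y)$ with constant $\kappa>0$ if $d(x,(f+F)^{-1}(y))\le\kappa\, r(x,y)$ for all $(x,y)$ near $(\bar x,\bar y)$.*

**Definition 2.2.** *Let $q>1$. Algorithm 1.1 has uniform order $q$ at $(\bar x,\bar y)$ if there is $C$ such that*
$$r(x+s,y)\le C\,r(x,y)^q\tag{2.2}$$
*for all $(x,y)$ near $(\bar x,\bar y)$ and all steps $s$ admissible for $(x,y)$.*

**Remark 2.1.** In the setting of Section 3, $r(x,y)$ is locally comparable to the distance from $x$ to the solution set. Thus (2.2) is the usual Q-order estimate for that distance. Corollary 3.3 treats constants that are not uniform in $y$.

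**Definition 2.3.** *Let $1<p\le2$. The space $X$ is $p$-smooth if there is $M$ such that*
$$\|s+h\|+\|s-h\|\le2\|s\|+M\|h\|^p\|s\|^{1-p}\quad\text{for all }s\ne0\text{ and all }h.\tag{2.3}$$

Hilbert spaces are uniformly convex and $2$-smooth. For $1<p<\infty$, the spaces $L^p$ and $\ell^p$ are uniformly convex and $\min\{p,2\}$-smooth [15, Section 1.e].

**Lemma 2.1** (Ekeland [11]). *Let $A\subset X$ be closed, and let $\Phi:A\to\mathbb R$ be continuous and bounded above. For $z_0\in A$ and $\varepsilon>0$ there is $z\in A$ such that $\Phi(z)\ge\Phi(z_0)$ and $\Phi(w)\le\Phi(z)+\varepsilon\|w-z\|$ for all $w\in A$.*

The next lemma is standard.

**Lemma 2.2.** *Let $g$ be a map into a Banach space, differentiable near $\bar x$, and let $\gamma>1$. Suppose that $\|\Delta_h^2g(z)\|\le c\|h\|^\gamma$ for $z$ near $\bar x$ and small $h$. Then $\|\mathcal Dg(x)-\mathcal Dg(x')\|\le c'\|x-x'\|^{\gamma-1}$ near $\bar x$, for some $c'$.*

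*Proof.* We have $E_g(x,h)-2E_g(x,h/2)=\Delta^2_{h/2}g(x+h/2)$ and $2^jE_g(x,2^{-j}h)\to0$. Telescoping gives $\|E_g(x,h)\|\le c\|h\|^\gamma/(2^\gamma-2)$. Apply this to the identity
$$(\mathcal Dg(x+h)-\mathcal Dg(x))k=E_g(x,h+k)-E_g(x,h)-E_g(x+h,k)$$
for all $k$ with $\|k\|=\|h\|$. $\square$

Hölder continuity with exponent greater than one means that the map is locally constant.

## 3. Convergence Analysis

The following assumptions hold throughout this section.

- $F\equiv K$, where $K\subset Y$ is nonempty and closed, and $f$ is $C^1$ near $\bar x$.
- $f+K$ is metrically regular at $(\bar x,\bar y)$ with constant $\kappa$.
- $q>1$ and $\tau(r)=O(r^q)$ as $r\to0$. If $\tau\not\equiv0$, then $Y$ is reflexive.

Let $V$ be the closed linear span of $K-K$. Assume $V\neq Y$, and let $Q:Y\to Y/V$ be the quotient map. We call $Qf$ the *equality part* of $f$. It is $f$ itself when $K=\{0\}$. When $K=\{0\}\times\mathbb R^n_+$, it consists of the equality constraints.

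Put $\bar k:=\bar y-f(\bar x)\in K$. Let $\Sigma$ be the set of unit functionals $\lambda\in Y^*$ that vanish on $V$. Each $\lambda\in\Sigma$ is constant on $K$, and $\|Qv\|=\sup_{\lambda\in\Sigma}|\lambda v|$. For $\lambda\in\Sigma$ write
$$\varphi:=\lambda\circ f,\qquad a(x):=\|\varphi'(x)\|,\qquad \delta_x(s):=a(x)\|s\|-\varphi'(x)s\ge0.$$
All constants and neighborhoods below are independent of $\lambda$. The letter $c$ denotes a constant that may change from line to line.

There are $L>0$ and $\rho\in(0,1]$ such that $\|\mathcal Df\|\le L$ on $\mathbb B(\bar x,2\rho)$ and
$$1/\kappa\le a(x)\le L\quad\text{for }x\in\mathbb B(\bar x,\rho).\tag{3.1}$$
To see the lower bound, take a unit vector $v\in Y$ and a small $t>0$. Metric regularity gives $u$ with $\|u-x\|\le\kappa t+t^2$ and $f(x)+\bar k+tv\in f(u)+K$. Hence $t\lambda v=\varphi(u)-\varphi(x)\le\kappa a(x)t+o(t)$. Let $t\to0$ and take the supremum over $v$.

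The first lemma reduces the problem to the scalar functions $\varphi$.

**Lemma 3.1.** *Suppose that Algorithm 1.1 has uniform order $q$ at $(\bar x,\bar y)$. Put $\sigma_0:=\min\{(2\kappa)^{-1},\sigma(2\kappa)^{-1-\beta}\}$. After $\rho$ is decreased, there is $C_0$ such that*
$$\delta_x(s)\le\sigma_0\|s\|^{1+\beta}\quad\Longrightarrow\quad|E_\varphi(x,s)|\le C_0\|s\|^q\tag{3.2}$$
*for all $x\in\mathbb B(\bar x,\rho)$ and $\|s\|\le\rho$.*

*Proof.* We choose a right-hand side for which $s\ne0$ is admissible. The premise of (3.2) and (3.1) give
$$\varphi'(x)s\ge a(x)\|s\|/2\ge\|s\|/(2\kappa).$$
If $\tau\not\equiv0$, take $w\in Y$ with $\|w\|=\lambda w=1$. Otherwise put $w=0$. For $0\le b\le\|s\|$ let
$$y_b:=f(x)+\mathcal Df(x)s+\bar k+bw.$$
Then
$$\|s\|/(2\kappa)\le\varphi'(x)s\le r(x,y_b)\le(L+1)\|s\|.\tag{3.3}$$
For small $\rho$ it follows that $\tau(r(x,y_b))\le\|s\|$. By the intermediate value theorem, some $b$ satisfies $b=\tau(r(x,y_b))$. Fix this $b$, and put $y:=y_b$ and $r:=r(x,y)$. Then $s\in\Lambda(x,y)$, and $y$ is near $\bar y$.

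If $s'\in\Lambda(x,y)$, applying $\lambda$ to the defining inclusion gives $\varphi'(x)s'-\varphi'(x)s-b\ge-b$. Thus
$$d(0,\Lambda(x,y))\ge\varphi'(x)s/a(x)\ge\|s\|/2.$$
Together with (3.3), this yields
$$\|s\|-d(0,\Lambda(x,y))\le\frac{\delta_x(s)}{a(x)}\le\kappa\sigma_0\|s\|^{1+\beta}\le\sigma r^\beta d(0,\Lambda(x,y)).$$
So $s$ is admissible. Finally $|E_\varphi(x,s)-b|\le r(x+s,y)\le Cr^q$ and $b=O(r^q)$. Now (3.3) gives (3.2). $\square$

### 3.1. A Fixed Parameter $\eta>1$

**Theorem 3.1.** *Let $\sigma>0$ and $\beta=0$. If Algorithm 1.1 has uniform order $q$ at $(\bar x,\bar y)$, then $\mathcal D(Qf)$ is Hölder continuous with exponent $q-1$ near $\bar x$. In particular, $Qf$ is affine near $\bar x$ if $q>2$.*

*Proof.* Fix $\theta\in(0,1/2]$ with $(3+2L)\theta\le\sigma_0/2$. Choose a unit vector $e$ with $\delta_{\bar x}(e)\le\theta$. Continuity of $\mathcal Df$ gives $\delta_x(e)\le3\theta$ for $x$ near $\bar x$. The function $\delta_x$ is positively homogeneous and $2L$-Lipschitz. Hence, for $\|h\|\le\theta t$,
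$$\delta_x(te+h)\le(3+2L)\theta t\le\sigma_0\|te+h\|.$$
Given $z$ near $\bar x$ and a small $h\neq0$, take $t=\|h\|/\theta$ and $x=z-te$. By (2.1) and (3.2), $|\Delta_h^2\varphi(z)|\le c\|h\|^q$. Take the supremum over $\lambda$ and apply Lemma 2.2. $\square$

**Corollary 3.1.** *Let $K=\{0\}$ and $1<q\le2$. If $\mathcal Df$ is $(q-1)$-Hölder near $\bar x$, then Algorithm 1.1 has uniform order $q$ at $(\bar x,\bar y)$ for all $\sigma$ and $\beta$. For a fixed $\eta>1$ the converse also holds.*

*Proof.* By (3.1) and the open mapping theorem, $\mathcal Df(x)$ is onto and $d(0,\Lambda(x,y))\le\kappa r$. Thus admissible steps satisfy $\|s\|\le cr$, and $r(x+s,y)\le\tau(r)+\|E_f(x,s)\|\le cr^q$. The converse is Theorem 3.1. $\square$

### 3.2. Shortest and Nearly Shortest Steps

Assume from now on that $X$ is uniformly convex. For $x\in\mathbb B(\bar x,\rho)$, let $\nu(x)$ be the unit vector with $\varphi'(x)\nu(x)=a(x)$. Suppose that the method has uniform order $q$. Lemma 3.1, applied to $\lambda$ and $-\lambda$, gives for all $\sigma\ge0$
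$$|\varphi(x+t\nu(x))-\varphi(x)-ta(x)|\le C_0|t|^q\quad\text{for }x\in\mathbb B(\bar x,\rho),\ |t|\le\rho.\tag{3.4}$$
This controls $\varphi$ on one line through each point. The next lemma turns it into a bound in every direction.

**Lemma 3.2.** *If (3.4) holds, then for all $x,z\in\mathbb B(\bar x,\rho/4)$,*
$$|\varphi(z)-\varphi(x)|\le a(x)\|z-x\|+\frac{C_0}{q-1}\|z-x\|^q.\tag{3.5}$$

*Proof.* Fix $x$ and $C'>C_0/(q-1)$. For $0<\|z-x\|\le\rho/2$ define
$$\Phi(z):=\frac{\varphi(z)-\varphi(x)}{\|z-x\|}-C'\|z-x\|^{q-1}.$$
Since $\varphi$ can be replaced by $-\varphi$, it suffices to prove $\Phi\le a(x)$.

Suppose that $\Phi(z_0)>a(x)$. By differentiability at $x$, there is $t_0>0$ such that $\Phi(z)<\Phi(z_0)$ whenever $0<\|z-x\|\le2t_0$. For $\varepsilon>0$, apply Lemma 2.1 on $A:=\{z:t_0\le\|z-x\|\le\rho/2\}$. For the resulting point $z$, put
$$t:=\|z-x\|>2t_0,\qquad e:=\frac{z-x}{t},\qquad n:=\frac{\varphi(z)-\varphi(x)}{t}>0.$$

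First take $w=z+b(\nu(z)-e)$ with small $b>0$. Then $t-2b\le\|w-x\|\le t$ and $\varphi(w)>\varphi(x)$. Hence $w\in A$ and
$$(\varphi(w)-\varphi(z))/t\le\Phi(w)-\Phi(z)\le2\varepsilon b.$$
Letting $b\to0$ gives $a(z)-\varphi'(z)e\le2\varepsilon t$. By (3.1), $\|e+\nu(z)\|\ge2-2\kappa\varepsilon t$. Uniform convexity now shows that
$$\|e-\nu(z)\|\to0\quad\text{as }\varepsilon\to0.\tag{3.6}$$

Next take $w=z-be\in A$. The right derivative of $b\mapsto\Phi(z-be)$ at $0$ is at most $\varepsilon$. Computing it, we obtain
$$a(z)\ge\varphi'(z)e\ge n+C'(q-1)t^{q-1}-\varepsilon t.\tag{3.7}$$

Finally, $x=z-te$. Thus (3.4) at $z$ gives
$$\varphi(x)\le\varphi(z-t\nu(z))+Lt\|e-\nu(z)\|\le\varphi(z)-ta(z)+C_0t^q+Lt\|e-\nu(z)\|.$$
That is, $a(z)\le n+C_0t^{q-1}+L\|e-\nu(z)\|$. With (3.7) this implies
$$0<\big(C'(q-1)-C_0\big)(2t_0)^{q-1}\le\varepsilon t+L\|e-\nu(z)\|,$$
which contradicts (3.6) as $\varepsilon\to0$. $\square$

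Define
$$m:=\begin{cases}q-1,&\sigma=0,\\ \min\{\beta,q-1\},&\sigma>0,\end{cases}\qquad\quad\gamma:=\frac{pq}{p+m}\in(1,q].\tag{3.8}$$

**Theorem 3.2.** *Let $X$ be uniformly convex and $p$-smooth. If Algorithm 1.1 has uniform order $q$ at $(\bar x,\bar y)$, then $\mathcal D(Qf)$ is Hölder continuous with exponent $\gamma-1$ near $\bar x$. Moreover, for $x,x'$ near $\bar x$ and all $\lambda\in\Sigma$,*
$$|a(x)-a(x')|\le c\|x-x'\|^{p(q-1)/(p+q-1)}.\tag{3.9}$$

*Proof.* By Lemma 2.2, the first assertion follows once we show $|\Delta^2_h\varphi|\le c\|h\|^\gamma$ near $\bar x$ for small $h\neq 0$. Base points are taken so close to $\bar x$, and $h$ so small, that $t\le1$ and all points used below lie in $\mathbb B(\bar x,\rho/4)$.

*Step 1: proof of (3.9).* Define $t\ge\|h\|$ by $\|h\|^p=t^{p+q-1}$, and put $z_\pm:=x\pm t\nu(x)$. By (2.3),
$$\|t\nu(x)+h\|+\|t\nu(x)-h\|\le2t+Mt^q.\tag{3.10}$$
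Use (3.4) at $x$, and then use (3.5) twice with base point $x+h$. This gives
$$2ta(x)-2C_0t^q\le\varphi(z_+)-\varphi(z_-)\le a(x+h)(2t+Mt^q)+ct^q.$$
Hence $a(x)\le a(x+h)+ct^{q-1}$. Exchanging the two points proves (3.9).

*Step 2: the case $m=q-1$.* Keep the notation of Step 1. Apply (3.5) with base points $x+h$ and $x-h$, and use (3.9) and (3.10):
$$2\varphi(z_+)-\varphi(x+h)-\varphi(x-h)\le(a(x)+ct^{q-1})(2t+Mt^q)+ct^q\le2ta(x)+ct^q.$$
By (3.4), $\varphi(z_+)\ge\varphi(x)+ta(x)-C_0t^q$. Therefore $-\Delta_h^2\varphi(x)\le ct^q=c\|h\|^\gamma$. Replacing $\lambda$ by $-\lambda$ gives the opposite bound.

*Step 3: the case $\sigma>0$, $m=\beta<q-1$.* Fix $\theta\in(0,1/2]$ with $LM\theta^p\le2^{-2-\beta}\sigma_0$. Given $z$ and $h$, define $t$ by $\|h\|=\theta t^{1+\beta/p}$, and put $e:=\nu(z)$. By the mean value theorem and (3.4) at $z$, there is $b\in[t,2t]$ such that $x:=z-be$ satisfies
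$$\varphi'(x)e=\frac{\varphi(z-te)-\varphi(z-2te)}{t}\ge a(z)-ct^{q-1}.\tag{3.11}$$
Put $u:=x-t\nu(x)$. Use (3.4) at $z$ and at $x$, and then (3.5) with base point $z$:
$$ba(z)+ta(x)-ct^q\le\varphi(z)-\varphi(u)\le(b+t)a(z)+ct^q.$$
Thus $a(x)\le a(z)+ct^{q-1}$, and (3.11) gives $\delta_x(be)\le ct^q$. Since $q>1+\beta$, inequality (2.3) yields, for small $t$,
$$\delta_x(be+h)+\delta_x(be-h)\le2\delta_x(be)+LM\theta^pt^{1+\beta}\le\sigma_0(t/2)^{1+\beta}.$$
The vectors $be$ and $be\pm h$ have norms in $[t/2,3t]$, and $\delta_x\ge0$. So all three satisfy the premise of (3.2). By (2.1), $|\Delta_h^2\varphi(z)|\le ct^q\le c\|h\|^\gamma$. $\square$

Taking $p=q=2$ gives the exponents in the table of Section 1. Combining Theorem 3.2 with Corollary 3.1 gives the following.

**Corollary 3.2.** *Let $X$ be a Hilbert space, $K=\{0\}$ and $\tau(r)=O(r^2)$. If the method with $\eta=1$ has uniform order $2$ at $(\bar x,\bar y)$, then $\mathcal Df$ is $1/3$-Hölder near $\bar x$. The method with any fixed $\eta>1$ then has uniform order $4/3$ at $(\bar x,\bar y)$.*

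Without uniformity in $y$, the regularity persists on a dense open set.

**Corollary 3.3.** *Let $X$ be a Hilbert space, and let $f$ be $C^1$ with surjective derivative on an open set $U$. Consider the exact shortest-step method for equations. Suppose that each $x^*\in U$ has a neighborhood and a constant $C$ for which (2.2) holds with $q=2$ and $y=f(x^*)$. Then $\mathcal Df$ is locally $1/3$-Hölder on a dense open subset of $U$.*

*Proof.* Let $A_n$ consist of the points $x^*$ for which $C=n$ and the neighborhood $\mathbb B(x^*,1/n)$ can be used. By Baire's theorem, every open subset of $U$ contains a ball $B=\mathbb B(\hat x,\rho')$, with $0<\rho'\le1/(2n)$, in which some $A_n$ is dense. So (2.2) holds with $C=n$ for $x\in B$ and $y\in f(A_n\cap B)$.

By the Lyusternik–Graves theorem, $f$ is metrically regular at $(\hat x,f(\hat x))$. Hence these values of $y$ are dense in a neighborhood of $f(\hat x)$. The shortest step is a bounded linear function of $y-f(x)$, so (2.2) extends to all $(x,y)$ near $(\hat x,f(\hat x))$. Theorem 3.2 now applies at $\hat x$. $\square$

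### 3.3. The Highest Possible Order

For equations and a fixed $\eta>1$, Theorem 3.1 excludes uniform orders above two unless $f$ is locally affine. For shortest steps the corresponding limit is three.

**Theorem 3.3.** *Let $X$ be a Hilbert space, $K=\{0\}$, $\sigma=0$ and $\tau\equiv0$. If Algorithm 1.1 has uniform order $q>3$ at $(\bar x,\bar y)$, then it solves $f(x)=y$ in one step for all $(x_0,y)$ near $(\bar x,\bar y)$.*

*Proof.* The exponent in (3.9) is $2(q-1)/(q+1)>1$. Hence, for each $\lambda$, the function $a$ equals a constant $a_\lambda$ on a fixed ball about $\bar x$, and $\varphi$ is $a_\lambda$-Lipschitz there.

Take $x$ near $\bar x$, a small $t>0$ and a large integer $N$. Put $b=t/N$, $u_0=x$ and $u_{j+1}=u_j+b\nu(u_j)$. By (3.4),
$$a_\lambda\|u_N-x\|\ge\varphi(u_N)-\varphi(x)\ge ta_\lambda-C_0tb^{q-1}.$$
Let $e_N:=(u_N-x)/\|u_N-x\|$. Then
$$b\sum_{j<N}\big(1-\langle\nu(u_j),e_N\rangle\big)=t-\|u_N-x\|\le\kappa C_0tb^{q-1}.$$
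All terms are nonnegative, so the term $j=0$ shows that $e_N\to\nu(x)$. Hence $u_N\to x+t\nu(x)$, and
$$\varphi(x+t\nu(x))-\varphi(x)=ta_\lambda.\tag{3.12}$$

Now write $\nu_\lambda$ for $\nu(x)$. Since $\mathcal Df(x)$ is onto, the unit vectors in $H:=(\ker\mathcal Df(x))^\perp$ are exactly the vectors $\nu_\lambda$, $\lambda\in\Sigma$. A nonzero shortest step is therefore $s=t\nu_\lambda$, with $0<t\le\kappa r$. Let $s'\in H$ solve $\mathcal Df(x)s'=f(x+s)-f(x)$. By (3.12), $\langle\nu_\lambda,s'\rangle=t$. Writing $s'=\|s'\|\nu_{\lambda'}$, we also get
$$a_{\lambda'}\|s'\|=\lambda'(f(x+s)-f(x))\le a_{\lambda'}t.$$
Thus $s'=s$, and $f(x+s)=f(x)+\mathcal Df(x)s=y$. $\square$

## 4. Examples and Sharpness

### 4.1. Sharpness of the Exponents

**Example 4.1.** Let $1<p,q\le2$, $\sigma,\beta\ge0$ and $\tau(r)=O(r^q)$, and let $\gamma$ be given by (3.8). On $\mathbb R^2$ with the $\ell^p$ norm, take $K=\{0\}$ and
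$$f(x)=x_1+|x_2|^\gamma/\gamma.$$
Then Algorithm 1.1 has uniform order $q$ at $(0,0)$, but $\mathcal Df$ has no Hölder exponent greater than $\gamma-1$ at the origin.

**Solution:** We have $\mathcal Df(x)=(1,g)$ with $|g|=|x_2|^{\gamma-1}$. This proves the last assertion, and $f$ is metrically regular with $\kappa=1$.

Put $\psi(u):=(|1+u|^\gamma-1-\gamma u)/\gamma$. Since $\gamma\le q\le2$, we have $|\psi(u)|\le c\min\{|u|^\gamma,|u|^q\}$. For $x_2\ne0$, $E_f(x,s)=|x_2|^\gamma\psi(s_2/x_2)$. Therefore
$$|E_f(x,s)|\le c|s_2|^\gamma,\qquad |E_f(x,s)|\le c|x_2|^{\gamma-q}|s_2|^q,\tag{4.1}$$
and the first bound also holds for $x_2=0$.

Let $s\ne0$ be admissible, with $r\le1$ and $|x_2|\le1$. Then $d(0,\Lambda(x,y))\le\min\{r,|s_1+gs_2|\}$. Hence $\|s\|\le(1+\sigma)r$ and
$$\|s\|-|s_1|\le|g||s_2|+\sigma r^{1+m}.$$
By convexity, $|s_2|^p=\|s\|^p-|s_1|^p\le p\|s\|^{p-1}(\|s\|-|s_1|)$. So
$$|s_2|^p\le c\big(r^{p-1}|g||s_2|+r^{p+m}\big).$$
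It follows that either $|s_2|\le cr^{1+m/p}$, or $x_2\neq0$ and $|s_2|\le cr|g|^{1/(p-1)}$. In the first case, (4.1) gives $|E_f(x,s)|\le cr^q$. In the second case it gives
$$|E_f(x,s)|\le cr^q|x_2|^{((p+q-1)\gamma-pq)/(p-1)}\le cr^q,$$
because $m\le q-1$. In both cases $r(x+s,y)\le\tau(r)+cr^q$, which proves (2.2). $\square$

The loss of order in Corollary 3.2 occurs along actual sequences.

**Example 4.2.** On the Euclidean plane let $f(x)=x_1+\frac34|x_2|^{4/3}$, $y=0$ and $\tau\equiv0$. By Example 4.1, the method with $\eta=1$ has uniform order $2$. For every fixed $\eta>1$, the method generates sequences that start arbitrarily near $0$ and converge to $0$ with order exactly $4/3$.

**Solution:** Take $\psi$ as above with $\gamma=4/3$, so that $\psi(-1)=1/4$. Choose $\theta\in(0,1)$ with $1+10\theta<\eta$. Then choose $z_0\in(0,1)$ so small that $(1+10\theta)(1+z_0^{2/3})^{1/2}\le\eta$ and $\psi\ge1/5$ on $[-1,z_0^{1/3}-1]$. Define
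$$z_{k+1}=\theta z_k^{4/3},\qquad r_0=\frac{z_0}{5\theta},\qquad r_{k+1}=z_k^{4/3}\psi(\theta z_k^{1/3}-1),$$
and put $x^k:=(r_k-\frac34z_k^{4/3},z_k)$. Then $f(x^k)=r_k$ and $z_k\le5\theta r_k$.

For $s=x^{k+1}-x^k$ we have $E_f(x^k,s)=r_{k+1}$, so $s$ solves the Newton equation $r_k+s_1+z_k^{1/3}s_2=0$. Moreover,
$$\|s\|\le r_k+2|s_2|\le(1+10\theta)r_k,\qquad d(0,\Lambda(x^k,0))=r_k(1+z_k^{2/3})^{-1/2}.$$
Thus $s$ is admissible. Finally $r_k/z_k\to1/(4\theta)$, so $\|x^{k+1}\|/\|x^k\|^{4/3}$ has a finite positive limit. $\square$

### 4.2. Sharpness at Every Point

The function in Example 4.2 is smooth away from a line. The next theorem shows that the exponent $1/3$ cannot be improved even at a single point.

**Theorem 4.1.** *Let $0<\varepsilon\le1/4$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(d)=o(d^{1/3})$ as $d\to0$. There is a $C^1$ function $f$ on the Euclidean plane, with $\|\nabla f-(1,0)\|\le\varepsilon$, that has the following properties.*

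(i) *For all $x\in\mathbb R^2$ and $y\in\mathbb R$, the exact shortest step for the equation $f(x)=y$ satisfies $r(x+s,y)\le\min\{\varepsilon r^2,\frac23r\}$.*

(ii) *At every $x\in\mathbb R^2$,*
$$\limsup_{x'\to x}\frac{\|\nabla f(x')-\nabla f(x)\|}{\omega(\|x'-x\|)}=\infty.$$

*Proof.* Put $N(g):=\sup\{t^{-2}|E_g(x,t\nabla g(x))|:x\in\mathbb R^2,\ t\ne0\}$. Start from $f_0(x)=x_1$, for which $N(f_0)=0$. We construct $f_k=f_{k-1}+w_k$, where each $w_k$ is smooth and compactly supported.

*Step 1: the perturbation.* Let $g=f_{k-1}$, with $\|\nabla g-(1,0)\|\le\varepsilon$. The equation $dx_2/dx_1=\partial_2g/\partial_1g$ has a smooth bounded right-hand side. Let $\xi(x)$ be the height at which its solution through $x$ meets the line $x_1=0$. Then $\xi$ is smooth, $\partial_2\xi>0$, and
$$\nabla\xi\cdot\nabla g=0.\tag{4.2}$$
Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B(0,k+1)$. Multiply $\xi$ by a positive constant so that $\|\nabla\xi\|\le1$ on $\operatorname{supp}\chi$. With $A:=2^{-k-4}\varepsilon$ and a small $d>0$, set
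$$w:=Ad^{4/3}\chi\sin(\xi/d).$$
Uniformly on $\mathbb R^2$, as $d\to0$,
$$\begin{aligned}\nabla w&=Ad^{1/3}\chi\cos(\xi/d)\nabla\xi+O(d^{4/3}),\\ \nabla^2w&=-Ad^{-2/3}\chi\sin(\xi/d)\,\nabla\xi\otimes\nabla\xi+O(d^{1/3}).\end{aligned}\tag{4.3}$$

*Step 2: the effect on $N$.* Fix $x$ and put $P:=\nabla g(x)+\nabla w(x)$, so that $\|P\|\le2$ for small $d$. The gradient of $h\mapsto E_g(x,h)$ has norm at most $\|\nabla^2g\|_\infty\|h\|$. Therefore
$$|E_g(x,tP)|\le\big(N(g)+O(d^{1/3})\big)t^2.$$

It remains to estimate $E_w(x,tP)$. By (4.2) and (4.3), $|\nabla w(x)\cdot P|\le A^2d^{2/3}+O(d^{4/3})$. For $|t|\ge d^{2/3}$ this gives
$$|E_w(x,tP)|\le2Ad^{4/3}+|t|\,|\nabla w(x)\cdot P|\le(2A+A^2+o(1))t^2.$$
For $|t|\le d^{2/3}$, let $z$ lie on the segment from $x$ to $x+tP$. If $z\in\operatorname{supp}\chi$, then (4.2) gives
$$|\nabla\xi(z)\cdot P|=|\nabla\xi(z)\cdot(P-\nabla g(z))|\le Ad^{1/3}+O(d^{2/3}).$$
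By (4.3), $|\nabla^2w(z)[P,P]|\le A^3+o(1)$ on the whole segment. Hence $|E_w(x,tP)|\le(A^3+o(1))t^2$. For all sufficiently small $d$ we conclude that
$$N(g+w)\le N(g)+4A.\tag{4.4}$$

*Step 3: oscillation of the gradient.* Let $\mu:=\min_{\mathbb B(0,k+1)}\|\nabla\xi\|>0$ and $\ell:=4\pi d/\mu$. Take $x\in\mathbb B(0,k)$. For small $d$, uniformly in $x$, the function $\xi/d$ increases by at least $2\pi$ on the segment of length $\ell$ from $x$ in direction $\nabla\xi(x)$. So some $x'$ on this segment satisfies $|\cos(\xi(x')/d)-\cos(\xi(x)/d)|\ge1$. By (4.3),
$$\|\nabla(g+w)(x')-\nabla(g+w)(x)\|\ge A\mu d^{1/3}-O(d)\ge b_k:=\tfrac12A\mu d^{1/3}.\tag{4.5}$$

*Step 4: passage to the limit.* Choose $d$ so small that (4.4) and (4.5) hold, that $\ell\le1/k$ and $b_k\ge2k\,\omega(\ell)$, and that
$$\|w\|_\infty+\|\nabla w\|_\infty\le2^{-k}\min\{\varepsilon,b_1/4,\dots,b_{k-1}/4\}.$$
Set $w_k:=w$. Then $\|\nabla f_k-(1,0)\|\le\varepsilon$, so the construction continues. The functions $f_k$ and their gradients converge uniformly to a $C^1$ function $f$ and its gradient.

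By (4.4), $N(f)\le\varepsilon/4$. The shortest step is $s=t\nabla f(x)$ with $|t|=r/\|\nabla f(x)\|^2$. Since $\|\nabla f\|\ge3/4$, we obtain
$$|E_f(x,s)|\le\tfrac{\varepsilon}{4}\big(\tfrac43\big)^4r^2\le\varepsilon r^2,\qquad |E_f(x,s)|\le2\varepsilon\|s\|\le\tfrac23r.$$
This proves (i).

We also have $\|\nabla f-\nabla f_k\|_\infty\le b_k/4$. By (4.5), each $x\in\mathbb B(0,k)$ has a point $x'$ with $0<\|x'-x\|\le1/k$ and
$$\|\nabla f(x')-\nabla f(x)\|\ge b_k/2\ge k\,\omega(\|x'-x\|).$$
This proves (ii). $\square$

Take $\omega(d)=d^{1/3}/\log(3+1/d)$. For the resulting $f$, the method with $\eta=1$ converges quadratically from every starting point and for every $y$. By Theorem 3.1, for each fixed $\eta>1$ there is no point at which the exact method has uniform order greater than $4/3$.

### 4.3. The Remaining Hypotheses

**Example 4.3.** In all three cases the method is exact.

(a) *Order three is attained.* Let $f(x)=\arctan(x_2/x_1)$ near $(1,0)$ in the Euclidean plane, and put $v=y-f(x)$. The shortest step is $s=v(-x_2,x_1)$, and $y-f(x+s)=v-\arctan v$. The uniform order is exactly three.

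(b) *Theorem 3.2 needs an assumption on the norm.* On $\mathbb R^2$ with the $\ell^1$ norm, let $f(x)=x_1+g(x_2)$, where $g$ is any $C^1$ function with $|g'|<1$. The shortest step is parallel to $(1,0)$ and solves the equation at once.

(c) *The conclusions do not extend to inequality constraints.* Let $K=[0,\infty)$, and let $f:X\to\mathbb R$ be any concave $C^1$ function. Every $s\in\Lambda(x,y)$ satisfies $f(x+s)\le f(x)+\mathcal Df(x)s\le y$. The method terminates in one step for every $\eta$, whatever the modulus of continuity of $\mathcal Df$.

## 5. Concluding Remarks

For metrically regular $C^1$ equations, a Lipschitz derivative, as assumed in [20, Theorem 3.2], is necessary for uniform quadratic convergence with a fixed $\eta>1$. At $\eta=1$ in Hilbert space, the necessary Hölder exponent drops to $1/3$, and this value can be optimal at every point. For inclusions $y\in f(x)+K$, the same necessary conditions hold for the equality part of $f$.

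Formula (3.8) gives the sharp exponent over the class of uniformly convex $p$-smooth spaces for all $1<p,q\le2$ and $\sigma,\beta\ge0$. We have not proved its sharpness for $q>2$, and we have not treated nonconstant mappings $F$. For shortest steps, Hölder continuity with exponent $1/3$ is a necessary condition only. It is not sufficient for quadratic convergence, as the case of one variable already shows.

## References

[1] D.J. Araújo, G.C. Ricarte and E.V. Teixeira, Optimal gradient continuity for degenerate elliptic equations, arXiv:1206.4089.

[2] G. Aronsson, On certain singular solutions of the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$, *Manuscripta Math.*, **47** (1984), 133–151.

[3] A. Ben-Israel, A Newton–Raphson method for the solution of systems of equations, *J. Math. Anal. Appl.*, **15** (1966), 243–252.

[4] A. Berger and T.P. Hill, A characterisation of Newton maps, *ANZIAM J.*, **48** (2006), 211–223.

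[5] J.V. Burke and M.C. Ferris, A Gauss–Newton method for convex composite optimization, *Math. Program.*, **71** (1995), 179–194.

[6] L.A. Caffarelli and M.G. Crandall, Distance functions and almost global solutions of eikonal equations, *Comm. Partial Differential Equations*, **35** (2010), 391–414.

[7] M.G. Crandall, L.C. Evans and R.F. Gariepy, Optimal Lipschitz extensions and the infinity Laplacian, *Calc. Var. Partial Differential Equations*, **13** (2001), 123–139.

[8] P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, Berlin, 2004.

[9] A.L. Dontchev, Uniform convergence of the Newton method for Aubin continuous maps, *Serdica Math. J.*, **22** (1996), 385–398.

[10] A.L. Dontchev and R.T. Rockafellar, Convergence of inexact Newton methods for generalized equations, *Math. Program.*, **139** (2013), 115–137.

[11] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

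[12] R. Ignat, A short proof of the $C^{1,1}$ regularity for the eikonal equation, arXiv:2409.05204.

[13] H.B. Keller, Newton's method under mild differentiability conditions, *J. Comput. System Sci.*, **4** (1970), 15–28.

[14] C. Li and K.F. Ng, Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization, *SIAM J. Optim.*, **18** (2007), 613–642.

[15] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[16] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.*, **60** (1954), 383–396.

[17] OpenAI, Uniform interior $C^{1,\alpha}$ estimates for infinity-harmonic functions, preprint, github.com/openai/math, 2026.

[18] A. Piétrus, Does Newton's method for set-valued maps converges uniformly in mild differentiability context?, *Rev. Colombiana Mat.*, **34** (2000), 49–56.

[19] B. Polyak and A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810.

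[20] M.H. Rashid, Metrically regular mapping and its utilization to convergence analysis of a restricted inexact Newton-type method, *J. Comput. Math.*, **40** (2022), 44–69.

[21] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, *Numer. Math.*, **19** (1972), 341–347.

[22] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.

[23] Classical rigidity and interior regularity for the infinity Laplacian, preprint, arXiv:2612.45934.
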